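# A Sharp Logarithmic Time Penalty for Dual Quaternion Based PD+ Tracking under Semialgebraic Safety Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Tracking one planned reference with a fixed-gain law is shown to be nearly as fast as any sampled-data feedback strategy for the safe motion of a fully actuated rigid body. The body starts at rest and its state is sampled exactly at a fixed rate. Each command is held for one period and executed with an arbitrary error of relative size at most $\theta<1$. The safe poses form a fixed open set described by $N$ polynomials of bounded degree. Suppose that some controller, possibly discontinuous and history dependent, safely completes a maneuver in time $T$ within given command and speed limits. Then, for any prescribed error level $\theta'<\theta$, a dual quaternion proportional-derivative law with feedforward (PD+) completes it in time at most $CT\log(2N)$. Neither $C$ nor the gains depend on the shape of the safe set or on the width of its passages. The factor $\log N$ is sharp: in some environments no continuous controller avoids it. In the same model, the optimal convergence rate is found for docking at a semialgebraic cusp. For the cissoid approach corridor it is $t^{-4}$, so no safe controller docks exponentially.

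## I. Nomenclature

| Symbol | Meaning |
|---|---|
| $G,\ \hat q,\ \mathbf 1$ | Unit dual quaternions, pose, identity pose |
| $r$ | Inertial position of the center of mass |
| $\xi=(\omega,v)$ | Body-frame dual velocity, as a vector of $\mathbb R^6$ |
| $x=(\hat q,\xi)$ | State, an element of $X=G\times\mathbb R^6$ |
| $u,\ w$ | Commanded acceleration and execution error |
| $\theta,\ \theta'$ | Relative error levels |
| $\bar u,\ \bar v$ | Command and speed limits |
| $\Omega,\ D(\hat q)$ | Safe set and distance to its complement (clearance) |
| $N,\ n$ | Number and maximal degree of the constraint polynomials |
| $\hat g_x(s)$ | Pose at time $s$ of the free motion from $x$ |
| $\mathcal B(x,R)$ | Open ball of center $x$ and radius $R$ |

## II. Introduction

Rendezvous, docking and servicing require a spacecraft to move through narrow regions of its pose space. Approach corridors, keep-out zones and fields of view constrain position and attitude together. Thrusters add magnitude and pointing errors proportional to the command [1], so every correction creates a new error. Since Apollo, the usual design has had two layers: guidance plans a reference, and a simple feedback law tracks it. A systematic treatment of uncertainty in such architectures is listed as an open problem in [2]. One basic question is how much time this design loses against the best safe feedback strategy.

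Dual quaternion tracking laws with asymptotic guarantees were given in [3], and uniform exponential stability of PD+ attitude tracking was proved in [4]. Zinage, Ram, Akella and Bakolas [5] reported a semi-global exponential estimate for a dual quaternion PD+ law. They proposed it as the nominal input of a Control Barrier Function filter [6] for docking in a cissoid corridor, but did not analyze the convergence of the filtered loop. Filters can change the stability properties of even a linear system [7].

Tube methods [8–10] certify safety by keeping the plan a tracking-error bound away from the obstacles, which is a sufficient condition only. The planner of [11] is nearly time-optimal among trajectories that keep a prescribed margin. The decoupling principle of [12, 13] is closest in spirit to our question. It shows that a plan with linear feedback is nearly optimal as a stochastic noise tends to zero. Limits imposed on all controllers by proportional actuation errors are known for scalar systems without obstacles [14]. The dependence of travel time on corridor width is familiar from human steering [15]. We know of no earlier comparison between tracking and arbitrary safe feedback that is uniform over environments.

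This paper gives such a comparison for a fully actuated rigid body that starts at rest and is controlled from exact periodic samples. Under $N$ fixed polynomial constraints of bounded degree, PD+ tracking loses at most a factor $C\log(2N)$ in time, provided its error level is strictly below that of the competitor. The factor is attained. We also determine which fixed semialgebraic corridors allow exponential docking in this model, and the corridor of [5] is not among them.

The main difficulty is that a safe controller need not keep a margin. Its error-free motion may pass arbitrarily close to an obstacle, and it may change route after every sample. We therefore choose the errors so as to force it along a motion whose clearance shrinks by at most a fixed factor per sample. A slowed and slightly modified copy of that motion can be tracked safely. The argument proves that the reference exists, but gives no efficient algorithm for it.

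Section III states the model and the cited tools. Section IV gives the control law and its stability estimate. Section V proves the logarithmic bound and its sharpness, and Section VI adds persistent disturbances. Section VII treats docking, and Section VIII concludes.

## III. Preliminaries

### A. Rigid-body dynamics

A pose is a unit dual quaternion $\hat q=q+\epsilon\frac12 rq$, with $\epsilon^2=0$ and conjugate $\hat q^\star$. We fix a unit of length and take the sampling period as the unit of time. The dynamics are

$$\dot{\hat q}=\tfrac12\hat q\,\xi,\qquad \dot\xi=Q(\xi)+u+w,\qquad Q(\omega,v)=\big(\bar I^{-1}(\bar I\omega\times\omega),\ v\times\omega\big). \tag{1}$$

Here $\bar I$ is the inertia matrix, and $u=(\bar I^{-1}\tau^{\mathrm B},f^{\mathrm B}/m)$ collects the commanded torque and force. A *free motion* has $u=w=0$. It conserves kinetic energy, so its speed stays within a constant factor of its initial speed.

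Let $d$ be the distance on $G$ for which a curve has speed $|\xi|$, and give $X$ the product metric. Left multiplication is an isometry and preserves (1). The space $X$ is isometric to the product of a round 3-sphere and $\mathbb R^9$. The volume of a ball therefore depends only on its radius, and doubling the radius multiplies it by a bounded factor. Put $X_0=\{x:|\xi|\le\bar v\}$.

### B. Tracking error dynamics

For a curve $\hat p$ with dual velocity $\xi_p$, define its *demand* $a[\hat p]=\dot\xi_p-Q(\xi_p)$. The curve solves (1) exactly when $a[\hat p]=u+w$.

Write $\operatorname{Exp}e=\exp(e/2)$ and $\hat q=\hat p\operatorname{Exp}e$, with $|e|\le\rho_0$ for a small constant $\rho_0$. Then

$$\xi=(\operatorname{Exp}e)^\star\xi_p\operatorname{Exp}e+L(e)\dot e,\qquad |e|(1-C|e|)\le d(\hat p,\hat q)\le|e|, \tag{2}$$

where $L$ is smooth and $L(0)=I_6$. Differentiating, and using that $Q$ is quadratic, gives

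$$a[\hat q]-a[\hat p]=\ddot e+\Delta,\qquad |\Delta|\le C|e|\big(|\ddot e|+|a[\hat p]|+|\xi_p|^2\big)+C|\dot e|\big(|\xi_p|+|\dot e|\big). \tag{3}$$

We take $\rho_0$ so small that $C\rho_0\le\frac12$ here.

### C. Safe controllers

**Definition 1 (Safe set).** An open set $\Omega\subset G$ has *complexity* $N$ if membership in it depends only on the signs $(+,0,-)$ of polynomials $P_1,\dots,P_N$ of degree at most $n$ in the eight entries of $\hat q$. The list may include polynomials that only describe goal regions.

**Definition 2 (Safe controller).** A *controller* is any sequence of maps $u_k=\pi_k(x_0,\dots,x_k)$, where $x_k=x(k)$ and $u_k$ is held on $[k,k+1)$. The initial state $x_0$ is given and is at rest. The controller is *$\theta$-safe on $[0,T]$*, for $T\in\mathbb N\cup\{\infty\}$, if

$$\hat q(t)\in\Omega,\qquad|\xi(t)|\le\bar v,\qquad|u_k|\le\bar u$$

throughout, for every measurable error with $|w(t)|\le\theta|u_k|$ on $[k,k+1)$. A sequence $(x_k)$ produced by such an error is a *history*.

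Fix $0<\theta'<\theta<1$. Until Section VII, the positive constants $C,c$ depend only on $\bar I,\bar u,\bar v,n,\theta,\theta'$ and the gains. They never depend on $\Omega$, $N$, $T$, $x_0$ or the competing controller.

### D. Cited results

Subanalytic will mean globally subanalytic. This class contains the semialgebraic sets and the graphs of functions analytic near a compact box, restricted to that box. It is closed under Boolean operations and projections.

**(T1) Cell decomposition [16].** Finitely many subanalytic sets admit a compatible cylindrical decomposition into finitely many cells, which are graphs of continuous functions or bands between them. It induces such a decomposition on each fiber over the first variables. The finite members of a subanalytic family have bounded cardinality.

**(T2) Preparation [17, 18].** Let $f(z,y)$ be subanalytic, with $y$ scalar. Its domain splits into finitely many subanalytic pieces on each of which $|f|=A(z)|y-\psi(z)|^pW(z,y)$. Here $A$ and $\psi$ are subanalytic, $p$ is rational, and $W$ lies between two positive constants.

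**(T3) Covering [19, Chs. 3–5].** Let $Z$ range over a subanalytic family of subsets of $\mathbb R^{12}$ of dimension at most 11. The part of $Z$ in a ball of radius $R$ is covered by $C(R/t)^{11}$ balls of radius $t\le R$, with $C$ depending only on the family.

**(T4) Maximal theorem [20].** Let $\mathcal Mf(x)$ be the supremum of the averages of $|f|$ over balls centered at $x$. Then $\mathcal M$ is bounded on $L^2(X)$.

## IV. Control Design and Stability Analysis

### A. Control design

Let the reference $\hat q_d$ have a continuous dual velocity $\xi_d$ and a piecewise continuous, right-continuous demand $a_d$. Put $\hat q_{\mathrm{B/D}}=\hat q_d^\star\hat q$ and $\hat\omega_{\mathrm{B/D}}=\xi-\hat q_{\mathrm{B/D}}^\star\xi_d\,\hat q_{\mathrm{B/D}}$. The sampled PD+ law is

$$u_j=a_d(j)-2k_p\operatorname{vec}\hat q_{\mathrm{B/D}}(j)-k_d\,\hat\omega_{\mathrm{B/D}}(j), \tag{4}$$

with any gains satisfying

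$$0<k_d\le1,\qquad 0<k_p\le(\theta-\theta')k_d^2/16. \tag{5}$$

It is a controller in the sense of Definition 2. Set $\kappa=k_p/k_d$ and $\Gamma=1/(1-4\kappa)$. Condition (5) gives $\Gamma\theta'<\theta$.

### B. Exponential stability

Only a local estimate is needed, but its constant $\Gamma$ matters. Write $\hat q_{\mathrm{B/D}}=\operatorname{Exp}e$, and define

$$\sigma=\dot e+\kappa e,\qquad V=\max\{|\sigma|,\ \kappa|e|/2\}.$$

**Lemma 1.** Assume (5), where $\theta=1$ is also allowed. There are $\mu,\alpha>0$ with the following property. Suppose that $|\xi_d|,|a_d|\le\mu$, that $V(0)=0$, and that $|w|\le\theta'|u_j|+\eta'$ with $0\le\eta'\le\mu$. Put

$$b_j=\theta'|a_d(j)|+\sup_{[j,j+1)}|a_d-a_d(j)|+\eta'.$$

Then, for $0\le s\le1$,

$$V(j+s)\le V(j)+\Gamma b_js,\qquad V(j+1)\le(1-\alpha)V(j)+\Gamma b_j. \tag{6}$$

If $b_j\le b$ for $j_0\le j<j_1$, then for $t\in[j_0,j_1]$,

$$V(t)\le(1-\alpha)^{\lfloor t\rfloor-j_0}V(j_0)+Cb,\qquad |e(t)|\le\tfrac3\kappa V(j_0)+\tfrac12\Gamma b(t-j_0)^2. \tag{7}$$

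*Proof.* We first argue as long as $V\le\sqrt\mu$. We have $|\dot e|\le3V$ and $u_j=a_d(j)-k_d\sigma(j)+O(V(j)^2)$. By (3), $|\ddot e|\le C\sqrt\mu$ and $|\Delta|\le C\sqrt\mu\,V$. With $\bar V(s)=\max_{[j,j+s]}V$, it follows that

$$|\dot\sigma(j+s)+k_d\sigma(j)|\le\theta'k_d|\sigma(j)|+b_j+(3\kappa+C\sqrt\mu)\bar V(s).$$

Take $C\sqrt\mu\le\kappa$, and put $\beta=(1-\theta')k_d\ge16\kappa$. Integrating this inequality and the equation $\dot e=-\kappa e+\sigma$ yields

$$|\sigma(j+s)|\le(1-\beta s)V(j)+4\kappa s\bar V(s)+b_js,$$

$$\tfrac\kappa2|e(j+s)|\le\exp(-\kappa s)V(j)+\tfrac12\big(1-\exp(-\kappa s)\big)\bar V(s).$$

Evaluate these at a time where $\bar V(s)$ is attained. Whichever term realizes the maximum, we obtain $\bar V(s)\le V(j)+\Gamma b_js$. Substitute this bound at $s=1$ and use $1+4\kappa\Gamma=\Gamma$. This gives (6) with $\alpha=(1-\exp(-\kappa))/2$.

Since $b_j\le4\mu$, (6) gives $V\le C\mu$. For small $\mu$ the level $\sqrt\mu$ is therefore never reached.

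The first part of (7) follows by summation. For the second, insert $|\sigma(t)|\le V(j_0)+\Gamma b(t-j_0)$ into $\dot e=-\kappa e+\sigma$. ∎

## V. Motion and Safety Constraints

In Subsections A–D, fix a safe set of complexity $N$ and an arbitrary $\theta$-safe controller.

Multiply the vector field of free motion by a smooth, compactly supported function of $\xi$ that equals one at all speeds attained by free motions from $X_0$. Let $\Phi$ be the time-one map of the resulting field. On $X_0$ it is the true free flow. It commutes with left multiplication and is the identity at high speed, so it is bi-Lipschitz on $X$.

### A. Clearance forced by execution errors

Along a history, let $U_k=|u_k|$. Let $\hat p_k(s)$, $0\le s\le1$, be the error-free arc from $x_k$ under $u_k$, and let $y_k$ be its final state.

**Lemma 2.** Fix $\theta''<\theta$. There is a constant $s_0\in(0,\frac12]$ such that the following hold for every history and every $k<T$.

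1. $D(\hat p_k(s))\ge\frac12\theta''U_ks^2$ for $s\le s_0$, and $D(\hat p_k(s))\ge cU_ks^2$ for $s\le1$.
2. Every state $x^+$ with $d(x^+,y_k)\le cU_k$ is a possible value of $x_{k+1}$. It is reached by a motion that stays within $C\,d(x^+,y_k)s^2$ of $\hat p_k(s)$.
3. $d(\hat p_k(s),\hat g_{x_k}(s))\le CU_ks^2$ and $d(y_k,\Phi x_k)\le CU_k$.

*Proof.* Consider the curve $\hat p_k(s)\operatorname{Exp}e(s)$ with $e(s)=\frac12zs^2$. By (3), it is produced by an error with $|w|\le(1+Cs)|z|$. This error is admissible on $[0,1]$ if $|z|\le cU_k$. For small $s_0$, it is admissible on $[0,s_0]$ if $|z|\le\frac12(\theta+\theta'')U_k$. All poses reached in this way are safe, so (2) gives part 1, after decreasing $s_0$ if necessary.

For part 2, take instead the cubic $e$ with $e(0)=\dot e(0)=0$ whose terminal data correspond to $x^+$. Its coefficients are $O(d(x^+,y_k))$ by (2), and so is the required error by (3).

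For part 3, Gronwall's inequality bounds the difference of the dual velocities by $CU_ks$. A second application bounds the difference of the poses. ∎

### B. Regular states

Let $E(x)$ be the first $s\in[0,1]$ with $\hat g_x(s)\notin\Omega$, and put $E(x)=2$ if there is none. Given $H\ge1$, call an open ball of $X$ *regular* if, on that ball:

- $E$ is continuous and $\sup E\le H\inf E$;
- every $P_i(\hat q)$ has constant sign;
- $\xi\ne0$.

Let $\rho(x)\in[0,\rho_0]$ be the largest radius, capped at $\rho_0$, of a regular ball centered at $x$. It is zero if there is no such ball. Balls contained in regular balls are regular, so $\rho$ is 1-Lipschitz.

**Lemma 3.** There is a constant $H$ such that, for every ball $\mathcal B$ of radius $R\le\rho_0$ and every $t>0$,

$$\operatorname{vol}\{x\in\mathcal B\cap X_0:\rho(x)<t\}\le CN^2\,\frac tR\operatorname{vol}\mathcal B. \tag{8}$$

*Proof.* We may assume that $t\le cR$ and that $\mathcal B$ meets $X_0$. Left multiplication is linear in the entries of $\hat q$ and so preserves degrees. We may thus assume that the center of $\mathcal B$ has pose $\mathbf 1$. Use the coordinates $(e,\xi)$ on a fixed compact box $\mathcal K\subset\mathbb R^{12}$ containing the concentric ball of radius $2\rho_0$. Discard any $P_i$ that vanishes identically on $G$.

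The function $p_i(x,s)=P_i(\hat g_x(s))$ is analytic near $\mathcal K\times[0,1]$ and linear in the coefficients of $P_i$. We treat these coefficients as parameters in (T1) and (T2), so that all constants are uniform in them.

If $p_i(x,0)\ne0$, then $p_i(x,\cdot)$ has finitely many zeros in $[0,1]$, and their number is bounded by (T1). Let $E_{il}(x)$ be the $l$-th zero, and set it equal to 2 where it is undefined.

Let $Z\subset\mathcal K$ be the union of the following sets:

- the set $\{\xi=0\}$ and the sets $\{p_i(\cdot,0)=0\}$;
- for each pair $i\le j$, the non-open base cells of a decomposition of $\mathcal K\times[0,1]$ compatible with the signs of $p_i,p_j$ and with $s=0,1$;
- for each $E_{il}$ and each of the twelve coordinates taken as $y$ in (T2), the boundaries of the pieces and the graphs of the functions $\psi$.

Thus $Z$ is a union of at most $CN^2$ members of fixed subanalytic families, each of dimension at most 11.

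Consider an open cube in $\mathcal K$ that misses $Z$. Over it, the zeros of each $p_i$ are continuous and constant in number, and any two of them keep their order or stay equal. The sequence of sign vectors met by the free motion is therefore the same throughout the cube. Hence $E$ is identically 0, identically 2, or one fixed $E_{il}$.

The cube lies in a single piece of each preparation and misses the graph of its $\psi$. Along a coordinate segment in the concentric cube of half the size, $|y-\psi|$ changes by a factor of at most 3. By (T2), $E_{il}$ changes by a bounded factor there. Any two points of the smaller cube are joined by twelve such segments, which gives $H$.

Consequently, $\rho(x)<t$ forces $x$ to lie within $Ct$ of $Z$. By (T3), such points of $\mathcal B$ have volume at most $CN^2tR^{11}$. ∎

### C. Selection of a history

Regularity at one instant is not enough, because the controller may coast toward an irregular state. The next lemma builds a weight that anticipates all later steps. Its proof combines the Morrey space estimate of Chiarenza and Frasca [21] with the iteration of Rubio de Francia [22]. The weight is then used like a Margulis function [23].

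**Lemma 4.** There is a Borel function $F:X\to[0,\infty]$ with $F\ge\rho^{-1/4}$ on $X_0$ such that

$$F(\Phi x)+\mathcal MF(\Phi x)\le CF(x),\qquad \operatorname{avg}_{\mathcal B(x,R)}F\le C\sqrt N\,R^{-1/4} \tag{9}$$

for all $x\in X$ and $R\le1$.

*Proof.* Define

$$\|f\|=\sup_{x,R}\ \min(R,1)^{1/4}\big(\operatorname{avg}_{\mathcal B(x,R)}f^2\big)^{1/2}.$$

Let $f_0=\rho^{-1/4}$ on $X_0$ and $f_0=0$ elsewhere. On a ball of radius $R\le\rho_0$, (8) gives

$$\operatorname{avg}f_0^2\le\int_0^\infty\min\Big\{1,\frac{CN^2}{Rz^2}\Big\}\,dz\le CNR^{-1/2}.$$

A larger ball is covered by balls of radius $\rho_0$ of comparable total volume. Hence $\|f_0\|\le C\sqrt N$.

The operator $\mathcal M$ is bounded in this norm. Indeed, fix a ball $\mathcal B$ of radius $R$, and split $f$ into its parts inside and outside the doubled ball. The inner part is handled by (T4). For the outer part, only radii of at least $R$ contribute at points of $\mathcal B$. Its maximal function is therefore at most $\|f\|\min(R,1)^{-1/4}$ on $\mathcal B$.

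Composition with $\Phi$ is also bounded, since $\Phi$ is bi-Lipschitz. Thus $Sf=(f+\mathcal Mf)\circ\Phi$ satisfies $\|Sf\|\le A\|f\|$ for a constant $A$. Put

$$F=\sum_{j\ge0}(2A)^{-j}S^jf_0 .$$

Then $F\ge f_0$ and $\|F\|\le2\|f_0\|$. Countable subadditivity of $S$ gives $SF\le2AF$ at every point. ∎

**Lemma 5.** For each sufficiently small constant $\delta>0$, there are a history $(x_k)$ and numbers $0\le\ell_k\le\rho(x_k)$ such that, for $k<T$ and $0\le s\le1$,

$$d(x_{k+1},y_k)\le\delta^2U_k,\qquad \ell_{k+1}\ge c_\delta\max\{\ell_k,\ U_k/N^2\},\qquad D(\hat p_k(s))\ge c\,\ell_k. \tag{10}$$

Only $c_\delta>0$ depends on $\delta$.

*Proof.* We construct the history inductively and put $\ell_k=F(x_k)^{-4}$. Every history lies in $X_0$, so $\ell_k\le\rho(x_k)$.

If $U_k=0$, then $x_{k+1}=\Phi x_k$, and (9) gives the second inequality. Otherwise, every point of $\mathcal B(y_k,\delta^2U_k)$ is a possible next state by Lemma 2. This ball fills at least a fixed fraction, depending on $\delta$, of $\mathcal B(\Phi x_k,CU_k)$. By (9), the average of $F$ over it is at most

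$$C_\delta\min\{F(x_k),\ \sqrt N\,U_k^{-1/4}\}.$$

Choose $x_{k+1}$ in the ball with $F(x_{k+1})$ at most this average. The first two inequalities follow.

For the third, assume $\ell_k>0$, so that $\mathcal B=\mathcal B(x_k,\ell_k)$ is regular. Write $x_k=(\hat q_k,\xi_k)$, and for a pose $\hat z$ put

$$x[\hat z,s]=\big(\hat z\,\hat g_{x_k}(s)^\star\hat q_k,\ \xi_k\big).$$

The free motion from this state is at $\hat z$ at time $s$. The map $\hat z\mapsto x[\hat z,s]$ is $C_1$-Lipschitz, because $\hat g_{x_k}(s)^\star\hat q_k$ lies in a fixed compact set. By Lemma 2, the state $\tilde x(s)=x[\hat p_k(s),s]$ is within $C_2U_ks^2$ of $x_k$. Let $s_1\le1$ be maximal with $C_2U_ks_1^2\le\ell_k/2$.

The function $E(\tilde x(s))-s$ is continuous on $[0,s_1]$ and nonnegative at $0$. It never vanishes, since $\hat p_k(s)\in\Omega$. Hence $E(\tilde x(s_1))>s_1$. There are two cases.

- If $s_1=1$, then $E=2$ at one point of $\mathcal B$, and by continuity on all of $\mathcal B$. Put $s_2=1$.
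- If $s_1<1$, then $E>s_1/H$ on $\mathcal B$. Put $s_2=s_1/H$.

Let $s\le s_2$ and $d(\hat z,\hat p_k(s))<\ell_k/(2C_1)$. Then $x[\hat z,s]\in\mathcal B$, so its exit time exceeds $s$ and $\hat z\in\Omega$. Thus $D(\hat p_k(s))\ge\ell_k/(2C_1)$.

If $s>s_2$, we are in the second case, and Lemma 2 gives $D(\hat p_k(s))\ge cU_ks_1^2/H^2=c\,\ell_k/(2C_2H^2)$. ∎

### D. Near-optimality of tracking

**Theorem 1 (Main result 1: logarithmic upper bound).** Let $0<\theta'<\theta<1$ and let the gains satisfy (5). There is a constant $C$, depending only on $\bar I,\bar u,\bar v,n,\theta,\theta'$ and the gains, with the following property.

Let $\Omega$ have complexity $N$, and let any controller of Definition 2 be $\theta$-safe on $[0,T]$ from a state of rest. Then there are an integer $1\le\lambda\le C\log(2N)$, a reference $\hat q_d$, and a history $(\hat q_k,\xi_k)$ of that controller such that:

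1. the PD+ law (4) is $\theta'$-safe on $[0,\lambda T]$ from the same initial state;
2. each of its motions satisfies, for all integers $k\le T$ and all $i$,

$$\operatorname{sgn}P_i(\hat q(\lambda k))=\operatorname{sgn}P_i(\hat q_k),\qquad|\xi(\lambda k)|\le|\xi_k|.$$

In particular, suppose that the given controller guarantees arrival at time $T$ in a region described by the $P_i$, below a given speed. Then (4) guarantees the same at time $\lambda T$.

*Proof.* Fix $\theta''\in(\Gamma\theta',\theta)$ and the corresponding $s_0$. We choose constants $\delta$ and $\nu$, and then $\lambda$, in this order. Let $\delta\le\frac14$ be the reciprocal of an integer, and take the history of Lemma 5.

*Step 1: a plan that coasts at the end of each period.* On $[1-2\delta,1]$, write the free arc that ends at $x_{k+1}$ as

$$\hat g_{x_{k+1}}(s-1)=\hat p_k(s)\operatorname{Exp}\zeta(s).$$

By (10), $|\zeta(1)|+|\dot\zeta(1)|\le C\delta^2U_k$. By (3), $|\ddot\zeta|\le C(U_k+|\zeta|+|\dot\zeta|)$ while $\zeta$ and $\dot\zeta$ are small. For small $\delta$, backward integration gives

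$$|\zeta|\le C\delta^2U_k,\qquad|\dot\zeta|\le C\delta U_k,\qquad|\ddot\zeta|\le CU_k,$$

with $C$ independent of $\delta$.

Let $\chi$ increase smoothly from 0 on $[0,1-2\delta]$ to 1 on $[1-\delta,1]$, with $|\dot\chi|\le C/\delta$ and $|\ddot\chi|\le C/\delta^2$. Define

$$\hat h(k+s)=\hat p_k(s)\operatorname{Exp}\big(\chi(s)\zeta(s)\big).$$

This curve passes through the states $x_k$, and its dual velocity is continuous and bounded by a constant. Its demand equals $u_k$ for $s<1-2\delta$, has norm at most $CU_k$ for all $s<1$, and vanishes for $1-\delta\le s<1$.

Fix $\delta$ so small that $|\chi\zeta|\le\frac12D(\hat p_k(s))$. This is possible by part 1 of Lemma 2. Then $\hat h$ stays in $\Omega$, and

$$D(\hat h(k+s))\ge c\,\ell_k,\qquad D(\hat h(k+s))\ge\begin{cases}\frac12\theta''U_ks^2,&s\le s_0,\\ cU_k,&s\ge s_0.\end{cases} \tag{11}$$

*Step 2: time scaling.* Let $\lambda$ be a multiple of $1/\delta$, and put $\hat q_d(t)=\hat h(t/\lambda)$. Velocities scale by $\lambda^{-1}$ and demands by $\lambda^{-2}$, as in [24]. For large $\lambda$, Lemma 1 therefore applies with $\eta'=0$. In the block $[\lambda k,\lambda(k+1))$ we have:

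- $b_j=\theta'U_k/\lambda^2$ for the first $(1-2\delta)\lambda$ samples;
- $b_j\le CU_k/\lambda^2$ for the next $\delta\lambda$ samples;
- $b_j=0$ for the last $\delta\lambda$ samples.

*Step 3: safety.* We prove by induction that $V(\lambda k)\le\nu\ell_k$. This holds for $k=0$, since $V(0)=0$. Assume it for $k$, and let $t=\lambda(k+s)$. For $s\le s_0$, (7) and (11) give

$$|e(t)|\le\tfrac{3\nu}\kappa\ell_k+\tfrac12\Gamma\theta'U_ks^2\le\big(C\nu+\Gamma\theta'/\theta''\big)D(\hat q_d(t)).$$

For $s_0\le s\le1$ they give

$$|e(t)|\le C(\nu\ell_k+U_k/\lambda^2)\le C(\nu+\lambda^{-2})D(\hat q_d(t)).$$

Both factors in front of $D$ are below one for small $\nu$ and large $\lambda$. By (2), $\hat q(t)\in\Omega$ throughout the block.

During the final coast the error contracts. By (7) and (10),

$$V(\lambda(k+1))\le(1-\alpha)^{\delta\lambda}\big(\nu\ell_k+CU_k/\lambda^2\big)\le CN^2(1-\alpha)^{\delta\lambda}\ell_{k+1}\le\tfrac\nu2\ell_{k+1}. \tag{12}$$

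The last inequality holds once $\lambda\ge C\log(2N)$. Every other requirement on $\lambda$ is independent of $N$. This completes the induction.

*Step 4: the remaining claims.* By (7), $V\le C/\lambda^2$ at all times. Hence $|u_j|\le C/\lambda^2\le\bar u$ and $|\xi|\le C/\lambda\le\bar v$ for large $\lambda$.

Next, $d(\hat q(\lambda k),\hat q_k)\le2\nu\ell_k/\kappa$. For small $\nu$, this distance is zero or less than $\rho(x_k)$, so the signs agree. Finally, regular balls avoid $\xi=0$, so $\ell_k\le|\xi_k|$. By (2), $|\xi(\lambda k)|\le C(\lambda^{-1}+\nu)|\xi_k|\le|\xi_k|$. ∎

### E. Sharpness

Call a controller *continuous* if its maps $\pi_k$ are continuous. This includes (4) with any gains and any reference, and also its composition with any continuous safety filter.

**Theorem 2 (Main result 2: logarithmic lower bound).** Let $0<\theta'<\theta<1$ and $x_0=(\mathbf 1,0)$. There are constants $T_0$ and $c$, and for each $N$ a safe set of complexity $N+2$ with $n=2$, such that:

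1. some $\theta$-safe controller guarantees $r_1(T_0)>1$;
2. every continuous controller that is $\theta'$-safe on $[0,T]$ and guarantees $r_1(T)>1$ has $T\ge c\log N$.

*Proof.* The obstacle lies in the wall $r_1=1$. It consists of the part $|r_2|\ge K$ and of the $N+1$ wires $r_2=-K+2Ki/N$, $0\le i\le N$. This leaves $N$ gaps. The position $r$ is quadratic in $\hat q$, so the complexity is as stated. We work with projections on the $(r_1,r_2)$ plane.

*Part 1.* Choose a small constant $a_0$. Suppose that commands $(0,z)$ with $|z|\le a_0$ are issued at times 0 and 1, and zero commands afterwards. Then the limits $\bar u,\bar v$ hold, and the attitude changes by $O(a_0)$ on $[0,2]$. Hence $|\ddot r-z|\le\frac12(1+\theta)|z|$ during each of these two periods.

At time 0, take $z=(a_0,0,0)$. At time 1 we then have $\dot r_1\ge(1-\theta)a_0/2$, $|\dot r|\le2a_0$, $r_1>0$ and $|r|\le a_0$. Let $\Lambda$ be the line of free flight, and $\mathbf n$ its unit normal in the plane. If $\Lambda$ meets no wire, take $z=0$. Otherwise take $z=a_1\mathbf n$, where $0<a_1\le(1-\theta)a_0/8$.

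In both cases, $\dot r_1\ge(1-\theta)a_0/4$ and $|\dot r|\le3a_0$ for $t\ge1$. With $T_0=2+\lceil4/((1-\theta)a_0)\rceil$ and $K=3a_0T_0+1$, we obtain $r_1(T_0)>1$ and $|r_2|<K$.

In the second case, the displacement from $\Lambda$ along $\mathbf n$ lies in $(0,2a_1T_0]$ for $1<t\le T_0$. The body thus misses the wire on $\Lambda$. The other wires are at distance at least $c/N$ from $\Lambda$, so it misses them too if $a_1$ is small.

*Part 2.* Write $w=|u_k|\tilde w$, where $\tilde w$ ranges over the convex set of signals bounded by $\theta'$. For a continuous controller, the motion depends continuously on $\tilde w$. All planar paths are therefore homotopic through paths that avoid the obstacle and have their ends on opposite sides of the wall. The signed crossing number of each gap is invariant under such homotopies, and these numbers sum to one. Hence one fixed gap is crossed by every motion.

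The controller is also $\theta'$-safe when the only obstacles are the two wires that bound this gap. That safe set has complexity 3. Apply Lemma 5 to it at level $\theta'$, and join the selected states by the motions in part 2 of Lemma 2. For small $\delta$, the resulting motion has clearance at least $c\max\{\ell_k,U_ks^2\}$ at time $k+s$.

When it crosses the gap, this clearance is at most $K/N$. At that time, $U_ks^2\le C/N$ and $\ell_k\le C/N$. By (10), $U_i\le C^{T+1}/N$ for all $i<k$. Since $|\ddot r|\le2U_i$ in period $i$,

$$1\le|r(k+s)|\le2T\sum_{i<k}U_i+U_ks^2\le T^2C^{T+2}/N.$$

Thus $T\ge c\log N$. ∎

## VI. Robustness Analysis

The comparison persists under additive disturbances, although the tolerated size drops by a factor of order $N^2$.

**Corollary 1.** In Theorem 1, suppose that the given controller is safe for all errors with $|w|\le\theta(|u_k|+\eta)$, where $0\le\eta\le\bar u$. Then the reference can be chosen so that both conclusions hold for all errors with $|w|\le\theta'|u_j|+c\eta/N^2$.

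*Proof.* Redefine $U_k=|u_k|+\eta$. Lemmas 2 and 5 and Step 1 are unchanged. Apply Lemma 1 with $\eta'=c\eta/N^2$. Since $\lambda^2\le CN^2$, a small $c$ gives $\eta'\le\theta'\eta/\lambda^2$. In the first two phases of Step 2, $b_j$ is then still at most the stated value. The coast adds at most $C\eta'$ to (12). As $\ell_{k+1}\ge c_\delta\eta/N^2$, this is at most $\nu\ell_{k+1}/2$ for small $c$, and the induction closes. ∎

## VII. Results for Spacecraft Docking

### A. Optimal docking rate

Let $\Omega$ be a connected safe set of finite complexity with the docked pose $\mathbf 1$ on its boundary. Constants may now depend on $\Omega$ and $x_0$.

Near $\mathbf 1$, use the analytic semialgebraic chart $z=2\operatorname{vec}\hat q$, in which Euclidean distance is comparable to $d$. The largest Euclidean clearance among the points with $|z|\le s$ is a semialgebraic function of $s$ with values in $(0,s]$. As $s\to0$, it is therefore comparable to $s^\gamma$ for a rational $\gamma\ge1$. We call $\gamma$ the *exponent* of the corridor. A controller *docks* if it is $\theta$-safe on $[0,\infty)$ and all its motions satisfy $\hat q(t)\to\mathbf 1$.

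**Theorem 3 (Main result 3: docking).** Let $0<\theta<1$, let $\Omega$ be as above with exponent $\gamma$, and let the body start at rest in $\Omega$.

1. If $0<k_d\le1$ and $0<k_p\le(1-\theta)k_d^2/16$, then (4) docks for a suitable reference. Its motions satisfy $d(\hat q(t),\mathbf 1)\le C\exp(-ct)$ if $\gamma=1$, and $d(\hat q(t),\mathbf 1)\le C(1+t)^{-2/(\gamma-1)}$ if $\gamma>1$.
2. If $\gamma>1$, the error-free motion of every docking controller satisfies $\sup_{t'\ge t}d(\hat q(t'),\mathbf 1)\ge ct^{-2/(\gamma-1)}$ for all large $t$.

Hence, among the controllers of Definition 2, exponential docking is possible exactly when $\gamma=1$.

*Proof. Part 1.* By semialgebraic choice, there is an arc $z(s)$, smooth for small $s>0$, with $|z(s)|\le s$ and clearance at least $cs^\gamma$. Its Puiseux expansion gives $|z'|\le C$ and $|z''|\le C/s$. Put $s(t)=\exp(-t)$ if $\gamma=1$, and $s(t)=(1+t)^{-2/(\gamma-1)}$ otherwise. In both cases, $|\ddot s|+\dot s^2/s\le Cs^\gamma$.

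Since $\Omega$ is open and connected, it contains a smooth curve $\hat h$ that starts at $x_0$ and equals $z(s(t))$ for large $t$. For all $t\ge0$,

$$|a[\hat h](t)|\le Cs(t)^\gamma,\qquad D(\hat h(t))\ge cs(t)^\gamma.$$

Take $\hat q_d(t)=\hat h(t/\lambda)$, and apply Lemma 1 with $(\theta,1)$ in place of $(\theta',\theta)$. Then $b_j\le C\lambda^{-2}s(j/\lambda)^\gamma$. For large $\lambda$, consecutive values of $s(j/\lambda)^\gamma$ have ratio at least $1-\alpha/2$. Induction in (6) gives $V(t)\le C\lambda^{-2}s(t/\lambda)^\gamma$. For large $\lambda$, the tracking error is thus smaller than the clearance, and the limits $\bar u,\bar v$ hold. The stated rates follow.

*Part 2.* Along the error-free motion, for large $k$, let $A_k=\sup_{t\ge k}|z|$ and $B_k=\sup_{t\ge k}|\dot z|$. Then $A_k>0$, $A_k\to0$ and $B_k<\infty$. Part 1 of Lemma 2 at $s=1$ gives $U_j\le C|z(j+1)|^\gamma$. Hence $|\ddot z|\le C(A_k^\gamma+B_k^2)$ on $[k,\infty)$.

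Landau's inequality on a half-line, $\sup|\dot z|^2\le4\sup|z|\sup|\ddot z|$, yields $B_k^2\le CA_k(A_k^\gamma+B_k^2)$. For large $k$, it follows that $B_k\le CA_k^{1+p}$ with $p=(\gamma-1)/2$. Therefore

$$A_{k+1}\ge A_k-B_k\ge A_k(1-CA_k^p),\qquad\text{so}\qquad A_{k+1}^{-p}\le A_k^{-p}+C.$$

Summation gives $A_k\ge ck^{-1/p}$ for large $k$. ∎

### B. The cissoid corridor

Near the port, the interior of the corridor used in [5] is

$$r_1>0,\qquad r_2^2+r_3^2<\frac{r_1^3\tan^2\phi}{2\bar r_1-r_1},$$

with constants $\phi$ and $\bar r_1$ and no constraint on the attitude. Its exponent is $\gamma=3/2$. By Theorem 3, the optimal docking rate is $t^{-4}$ for every sampling period and every error level in $(0,1)$. No sampled safety filter that withstands these errors can retain the exponential convergence of a nominal law there. A conical corridor has $\gamma=1$ and does allow exponential docking.

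**Corollary 2.** Let $0<\theta<1$. Suppose that the cissoid corridor rotates about its tip at a constant nonzero rate, around an axis other than its own. Then no controller that is $\theta$-safe for this moving set achieves $r(t)\to0$ along its error-free motion.

*Proof.* Suppose that $r(t)\to0$, and let $A_k=\sup_{t\ge k}|r|>0$. Part 1 of Lemma 2 at $s=1$ uses only the safe set at time $k+1$. Hence $|\ddot r|\le CA_k^{3/2}$ on $[k,\infty)$, and Landau's inequality gives $|\dot r|\le CA_k^{5/4}$ there.

The direction of $r$ stays within $CA_k^{1/2}$ of the corridor axis. Choose $t\ge k$ with $|r(t)|=A_k$. Half a revolution later, the axis has turned through a fixed nonzero angle, so $r$ has moved by at least $cA_k$. This contradicts the speed bound for large $k$. ∎

## VIII. Conclusions

A fully actuated rigid body was considered, starting at rest, with exact periodic samples and proportional execution errors. Among $N$ fixed polynomial constraints of bounded degree, one reference and a fixed-gain dual quaternion PD+ law match every safe controller up to a factor $C\log(2N)$ in time, at any strictly smaller error level. No continuous controller improves this order in the worst case. For docking in a fixed semialgebraic corridor, one exponent decides between exponential and polynomial convergence, and PD+ tracking attains the optimal polynomial order. The constants have not been optimized. Efficient computation of the reference, noisy measurements, moving obstacles and the case $\theta'=\theta$ of Theorem 1 remain open.
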